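# How far can pooling move a Kaplan–Meier curve? Sharp bounds for Kolmogorov–Smirnov screening of survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov–Smirnov screening of survival data compares Kaplan–Meier curves across slices of a covariate. The survival function of a union of slices lies between those of its parts, but its Kaplan–Meier curve need not. We determine how far outside it can fall. If $n$ observations are divided into slices whose curves are within $\epsilon$ of one another, the pooled curve is within $1-n^{-\epsilon}$ of their range. With an unrestricted number of slices, this is asymptotically attained at $\epsilon=\lambda/\log n$. The underlying inequality is exact and bounds the Kaplan–Meier bias under arbitrarily dependent censoring by a Kolmogorov–Smirnov index of dependence. For $m$ equal slices we find the best linear bound. Merging a fixed number of equal slices $m$ at a time can multiply the screening statistic by $\{2(1-1/m)+o(1)\}\log n$, and by no more. Finally, we find the exact tolerance of the screening method to covariate-dependent censoring when there is one active covariate, independent of the others. Under positivity, continuity and dimension conditions, the critical loss to follow-up per slice is $1/3$ for categorical covariates with a balanced binary active one, and about $0.27$ for continuous covariates. Below it the active covariate is ranked first, and above it that covariate can be ranked last.

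*Keywords:* Dependent censoring; Kaplan–Meier estimator; Simpson's paradox; Slicing; Sure screening property

## 1. Introduction

Marginal screening (Fan and Lv, 2008) is a standard first step with ultrahigh-dimensional data. Liu et al. (2018) adapted the fused Kolmogorov filter of Mai and Zou (2015) to censored responses. Their procedure, KS-SIS, slices each covariate, computes a Kaplan–Meier curve in each slice, and records the largest vertical distance between two curves. The results are added over several slicings.

A slice is a pool of smaller slices. Its survival function therefore lies between theirs (Lemma 3 of Liu et al., 2018), and without censoring, merging slices cannot increase the statistic. A Kaplan–Meier curve, however, averages hazards, with weights that censoring can change. This raises a question. *If the curves of the parts are uniformly close, how far from all of them can the curve of the whole be?*

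The qualitative problem is familiar. Zhou (1991) studied the Kaplan–Meier estimator for nonidentically distributed data, Murray and Tsiatis (1996) used stratification to correct for dependent censoring, and Di Serio et al. (2009) studied Simpson's paradox in survival models. Gorst-Rasmussen and Scheike (2013) noted that covariate-dependent censoring distorts screening.

Existing quantitative bounds use other information. Dependence between survival and censoring is not identifiable (Tsiatis, 1975). Peterson (1976) bounded the survival function without restricting it, Slud and Rubinstein (1983) restricted a hazard ratio, and Zheng and Klein (1995) fixed a copula. More recently, Komiyama and Matsuda (2026) bounded prediction scores under unrestricted dependence, and Espuny-Pujol (2026) bounded Kaplan–Meier overestimation under competing risks. The idea of using a Kolmogorov–Smirnov distance as a sensitivity parameter is that of Kline and Santos (2013), for missing data. Such a distance places no bound on hazard ratios, and we know of no earlier sharp bound for the Kaplan–Meier curve in terms of it.

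The question also matters for the theory of KS-SIS. Liu et al. (2018) assume that survival and censoring are independent given all covariates. Their proof applies the inequality of Bitouzé et al. (1999) inside each slice, which requires independence given the slice alone. We show that sure screening can fail under the weaker assumption. For one active covariate independent of the others, we determine how much censoring this takes.

Section 2 gives the pooling inequalities, and Section 3 applies them to screening. Section 4 contains two exactly computed examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Pooling inequalities via the Kolmogorov–Smirnov index

Let $T>0$ and $C>0$ be survival and censoring times, $X=\min(T,C)$, $\Delta=I(T\le C)$, and $\tau$ the end of the study. Ties are allowed. Write
$$S(t)=\Pr(T>t),\quad G(t)=\Pr(C\ge t),\quad H(t)=\Pr(X\ge t),\quad F(t)=\Pr(X\le t,\Delta=1).$$
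For population statements we assume $H(\tau)>0$. Whatever the dependence between $T$ and $C$, the Kaplan–Meier estimator converges on $[0,\tau]$ to the product integral
$$\widetilde S(t)=\prod_{s\le t}\{1-d\Gamma(s)\},\qquad d\Gamma=dF/H.$$

For a random element $V$, put $S(t|V)=\Pr(T>t|V)$ and
$$K^*(V)=\sup_{0\le t\le\tau}\{\operatorname{ess\,sup}S(t|V)-\operatorname{ess\,inf}S(t|V)\}.$$
When $V$ labels slices, this is the index of Liu et al. (2018). We also apply it to the censoring time. If $T$ and $C$ are independent given $V$, then $S(t|C)=E\{S(t|V)|C\}$, so $K^*(C)\le K^*(V)$. In that case
$$M(t)=\Pr(T>t\mid C\ge t)$$
is a weighted average of the values $S(t|V)$. A bound on $\widetilde S-M$ thus bounds the distance from $\widetilde S$ to their range.

**Theorem 1.** *Let $(T,C)$ have any joint law with $K^*(C)\le\epsilon\le1$ and $G(\tau)\ge g>0$. Then, for $t\le\tau$,*
$$|\widetilde S(t)-M(t)|\le 1-g^{\epsilon},\tag{1}$$
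$$|\widetilde S(t)-S(t)|\le\beta(\epsilon,g):=1-g^{\epsilon}+\epsilon(1-g).\tag{2}$$
*Equality in (1) is attained for every $\epsilon,g\in(0,1)$. If also $\epsilon<1/2$, there are two laws satisfying the hypotheses and having the same distribution of $(X,\Delta)$, such that $S(\tau)=\widetilde S(\tau)$ under one and $S(\tau)-\widetilde S(\tau)\ge(1-2\epsilon)\beta(\epsilon,g)$ under the other.*

Thus (2) is sharp up to the factor $1-2\epsilon$, and no estimator can guarantee a limiting error below $(1-2\epsilon)\beta/2$. Since $G\ge H$, one may take the observable value $g=H(\tau)$.

With finitely many slices the effect is smaller. For $m\ge2$ define
$$\chi(\theta)=\max_{0\le k\le m}\{\min(g,k/m)+(m-k)\theta\},\qquad 
\kappa_m(g)=\log\frac1g+\frac1m-\int_0^{1/m}\frac{d\theta}{\chi(\theta)}.$$
Direct integration gives
$$\kappa_m(g)=\begin{cases}(1-\frac1m)(\frac1g-1),& g\ge1-\frac1m,\\[3pt](1-\frac1m)\log\frac1g+\frac1m-\frac{\log m}{m(m-1)},& g\le\frac1m.\end{cases}\tag{3}$$
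Because $\max(g,m\theta)\le\chi(\theta)\le1$ on $[0,1/m]$, we always have
$$(1-1/m)\log(1/g)\le\kappa_m(g)\le\log(1/g)=:\kappa_\infty(g).\tag{4}$$

**Theorem 2.** *Suppose that $T$ and $C$ are independent given $V$, where $V$ is uniform on $\{1,\dots,m\}$, $K^*(V)\le\epsilon$ and $G(\tau)\ge g$. Then*
$$\sup_{t\le\tau}|\widetilde S(t)-M(t)|\le\kappa_m(g)\,\epsilon .$$
*For each $m\ge2$ and $g\in(0,1)$, no smaller constant is valid for all $\epsilon$.*

The finite-sample versions need no probability model. Divide $n$ observations into slices with Kaplan–Meier curves $\widehat S_l$, each held constant after its last observation, and put
$$\widehat K=\max_{l_1,l_2}\sup_{t\le\tau}|\widehat S_{l_1}(t)-\widehat S_{l_2}(t)|.$$
Let $e(t)$ be the distance from the pooled Kaplan–Meier curve to $[\min_l\widehat S_l(t),\max_l\widehat S_l(t)]$. Let $Y(t)$ be the number at risk, read as 1 when it is 0. Write $\widehat K^{\Lambda}$ for $\widehat K$ when the slices are $\Lambda$ sample-quantile slices of a covariate without ties.

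**Theorem 3.** (1) *For every sample, every division into slices and every $t\le\tau$,*
$$e(t)\le1-\{Y(t)/n\}^{\widehat K}\le1-n^{-\widehat K}.$$
*For fixed $\lambda>0$, the supremum of $e(\tau)$ over samples of size $n$ and divisions with $\widehat K\le\lambda/\log n$ tends to $1-e^{-\lambda}$.*

(2) *Fix $\Lambda,m\ge2$, and let $n$ be a multiple of $m\Lambda$. For every sample,*
$$\widehat K^{\Lambda}\le\{1+2\kappa_m(\Lambda/n)\}\widehat K^{m\Lambda}.$$
*The supremum of $\widehat K^{\Lambda}/\widehat K^{m\Lambda}$ over samples with $\widehat K^{m\Lambda}>0$ is $\{2(1-1/m)+o(1)\}\log n$.*

For example, the three-slice term of the fused statistic can exceed the six-slice term by a factor asymptotic to $\log n$.

## 3. Sure screening property

We now observe $n$ independent copies of $(X,\Delta,\mathbf Z)$ with $\mathbf Z=(Z_1,\dots,Z_p)^{\mathrm T}$. Let $\mathcal A$ be the set of covariates on which $S(t|\mathbf Z)$ depends.

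We treat two cases. In the *categorical case*, all covariates are categorical and their levels are the slices. In the *continuous case*, all covariates are continuous and are sliced at sample quantiles into $\Lambda=3,\dots,\lfloor\log n\rfloor$ slices. Let $\widehat K_j$ be the average of $\widehat K$ over the slicings of $Z_j$. In both cases it gives the same ranking as the sum used in KS-SIS. The set $\widehat{\mathcal A}(d_n)$ consists of the $d_n$ highest-ranked covariates.

*Oracle slices* use population quantiles in place of sample quantiles. Let $K_j$ and $\widetilde K_j$ be the analogues of $\widehat K_j$ computed from $S$ and $\widetilde S$, respectively, in the oracle slices. Below, $c$ is a generic positive constant. We need two conditions.

**C1.** Every oracle slice has probability at least $c/\log n$, and $\Pr(X\ge\tau\mid\text{slice})\ge h$ for a fixed $h>0$.

**C2.** $r_n:=\log n\,\{\log(pn)/n\}^{1/2}\to0$.

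**Theorem 4.** *Suppose C1 and C2 hold, and that in every oracle slice the law of $(T,C)$ satisfies the hypotheses of Theorem 1 with the same $\epsilon$ and $g$. If $\mathcal A\subset\mathcal B$, $|\mathcal B|\le d_n$ and*
$$\min_{j\in\mathcal B}K_j-\max_{j\notin\mathcal B}K_j-4\beta(\epsilon,g)\gg r_n,$$
*then $\Pr\{\mathcal A\subset\widehat{\mathcal A}(d_n)\}\to1$.*

Under independence within slices, $\epsilon=0$. Under independence given $\mathbf Z$, one may take $\epsilon=K^*(\mathbf Z)$. The next theorem shows that a restriction on censoring is then unavoidable, and finds the exact restriction in the following setting.

**C3.** $T$ and $C$ are independent given $\mathbf Z$, $\mathcal A=\{1\}$, and each $Z_j$, $j\ge2$, is independent of $Z_1$. The law of $(T,Z_1)$ does not depend on $n$, and $K^*(Z_1)>0$. In the categorical case, $Z_1$ is uniform on $m$ levels. In the continuous case we put $m=\infty$ and assume that $S(\cdot|Z_1)$, as a function of the quantile level of $Z_1$ in $[0,1]$, is continuous in the supremum norm on $[0,\tau]$.

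**C4.** $\Pr(C\ge\tau\mid\text{slice})\ge g$ in every oracle slice of every $Z_j$, $j\ge2$, for a fixed $g\in(0,1)$.

The function $\kappa_m$ is continuous and nonincreasing (Lemma 2 below). Hence
$$\psi_m(g)=2\kappa_m(g)+1/g-1$$
equals 1 at exactly one point $g_m^*\in(0,1)$. By (3) and (4),
$$g_2^*=2/3,\qquad g_3^*=7/10,\qquad g_\infty^*\approx0.730.$$

**Theorem 5.** *Let $p\ge2$ and $2\le m\le\infty$.*

(1) *If $g>g_m^*$ and C1–C4 hold, then $Z_1$ is ranked first with probability tending to one.*

(2) *If $g<g_m^*$ and C2 holds, there is a model satisfying C1, C3 and C4 in which $Z_1$ is ranked last with probability tending to one. KS-SIS then misses it for every $d_n<p$.*

The critical losses to follow-up, $1-g_m^*$, are therefore $33.3\%$, $30\%$ and $27.0\%$ for $m=2,3,\infty$. Part (1) allows any dependence of censoring on the covariates, subject to C1 and C4. In the model for part (2), the inactive covariates are copies of a single variable.

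## 4. Numerical examples

**Example 1.** Take $m$ slices of $q$ subjects, and times $t_1<\dots<t_m\le\tau$. In slice $l$, one subject dies at $t_l$ and the others are censored at $t_l$. Each slice curve falls from 1 to $1-1/q$, so $\widehat K=1/q$. The pooled curve falls to
$$\prod_{k=1}^m\Bigl(1-\frac1{qk}\Bigr).$$
For $m=100$ and $q=10$, every slice curve ends at $0.900$ and the pooled curve ends at $0.590$. Thus $e(t_m)=0.310$, while Theorem 3 gives the bound $0.369$.

**Example 2.** Let $Z_1$ and $Z_2$ be independent fair binary variables, with $T\in\{1,2,3\}$ and $\tau=2$. Let $(S(1|\mathbf Z),S(2|\mathbf Z))$ be $(1,0.8)$ if $Z_1=0$ and $(0.9,0.9)$ if $Z_1=1$. Then $K_1=\widetilde K_1=0.1$ and $K_2=0$.

Independently of $T$ given $\mathbf Z$, let $C=1$ with probability $1-r$ when $Z_1=Z_2$, and let $C=2$ otherwise. The loss to follow-up is $(1-r)/2$ in every slice, and the product-limit formula gives
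$$\widetilde K_2=0.19\Bigl(\frac1{1+0.9r}-\frac r{0.9+r}\Bigr).$$
This equals $0.047$ at $20\%$ loss and $0.126$ at $40\%$ loss. In the second case KS-SIS with $d_n=1$ eventually selects the inactive covariate, although both regularity conditions of Liu et al. (2018) hold. One crossing of the survival curves is enough for this.

## 5. Conclusion

Uniform closeness of subgroup curves controls the pooled Kaplan–Meier curve, at the price of a logarithm that cannot be removed. The same inequality gives a sensitivity bound for dependent censoring and, under C1–C4, the exact censoring tolerance of KS-SIS.

These are worst-case results. If the subgroup hazards are ordered at all times, the pooled hazard lies between the extreme ones and the pooled curve stays within range. We have not determined the exact worst case in (2) for fixed $\epsilon$, or the exact tolerance with several active covariates.

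## Appendix. Proofs of theoretic results

We first work in discrete time. An *array* consists of weights $x_{ik}\ge0$ and values $s_{ik}\in[0,1]$, both nonincreasing in $k=1,\dots,N$, where $i$ ranges over a finite set. Put
$$R_k=\sum_ix_{ik},\quad w_{ik}=\frac{x_{ik}}{R_k},\quad M_k=\sum_iw_{ik}s_{ik},\quad M_k^+=\sum_iw_{i,k+1}s_{ik}.$$
We require $R_1=1$, $R_N>0$, and $M_k^+>0$ for $k<N$. Let $L_k=\min_is_{ik}$ and $U_k=\max_is_{ik}$. The *spread* is $\max_k(U_k-L_k)$.

The pooled curve is defined by $\widetilde S_1=M_1$ and $\widetilde S_{k+1}=\rho_k\widetilde S_k$, where $\rho_k=M_{k+1}/M_k^+\in[0,1]$. The difference $D_k=\widetilde S_k-M_k$ satisfies
$$D_1=0,\qquad D_{k+1}=\rho_k(D_k+\delta_k),\qquad\delta_k=\sum_i(w_{ik}-w_{i,k+1})s_{ik}.\tag{5}$$
Let $w_k=(w_{ik})_i$, and let $\|\cdot\|$ be half the $\ell_1$ norm.

**Lemma 1.** *If the spread is at most $\epsilon\le1$, then*
$$|D_N|\le1-R_N^{\epsilon}\qquad\text{and}\qquad|D_N|\le\epsilon\sum_{k<N}\|w_k-w_{k+1}\|.$$

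**Proof.** The second bound follows from (5), since $|\delta_k|\le\epsilon\|w_k-w_{k+1}\|$. For the first, we treat the two signs separately.

Suppose $D_N>0$, and let $k_0$ be the last index with $D_{k_0}\le0$. By (5), $D_{k+1}\le D_k+\delta_k$ for $k\ge k_0$. Hence
$$D_N\le\sum_{k=k_0}^{N-1}\delta_k=\int_0^1\sum_{k=k_0}^{N-1}\sum_i(w_{ik}-w_{i,k+1})I(s_{ik}>y)\,dy.$$
Fix $y$. The sum over $i$ vanishes unless $k$ belongs to
$$E_y=\{k_0\le k<N:L_k\le y<U_k\}.$$
By monotonicity, $E_y$ is empty or is an interval $\{a,\dots,b-1\}$. In the latter case, for each $i$, the indices in $E_y$ with $s_{ik}>y$ are $a,\dots,k_i-1$, for some $k_i\in[a,b]$. The integrand therefore telescopes to
$$\sum_i(w_{ia}-w_{ik_i})=1-\sum_i\frac{x_{ik_i}}{R_{k_i}}\le1-\frac{R_b}{R_a}.$$
In both cases the integrand is at most $1-e^{-\ell(y)}$, where $\ell(y)=\sum_{k\in E_y}\log(R_k/R_{k+1})$. Each $k$ belongs to $E_y$ for a set of $y$ of length at most $\epsilon$, so $\int_0^1\ell(y)\,dy\le\epsilon\log(1/R_N)$. Jensen's inequality gives $D_N\le1-R_N^\epsilon$.

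Suppose $D_N<0$. Then $U:=U_N\ge M_N>0$. With $\theta=\min(1,\epsilon/U)$ we have $L_k\ge(1-\theta)U_k\ge(1-\theta)M_k^+$. We use the inequality
$$z^\alpha\le1-\alpha(1-z),\qquad z\in(0,1],\ \alpha\in[0,1].\tag{6}$$
For $z=R_{k+1}/R_k$ it gives
$$M_k\ge zM_k^++(1-z)L_k\ge\{1-\theta(1-z)\}M_k^+\ge z^\theta M_k^+.$$
Therefore $\widetilde S_N=M_N\prod_{k<N}(M_k/M_k^+)\ge M_NR_N^{\epsilon/U}$. Applying (6) again, with $\alpha=U$,
$$-D_N\le U(1-R_N^{\epsilon/U})\le1-R_N^\epsilon.\qquad\square$$

Next we bound the distance travelled by the weights. Call a sequence of weight vectors a *staircase* if each step lowers at most one coordinate. Put
$$x_i^*=\min[1/m,\{g-(i-1)/m\}_+],\qquad i=1,\dots,m.$$

**Lemma 2.** *Among nonincreasing weight sequences of any length with $m$ coordinates, $x_{i1}=1/m$ and $R_N\ge g$, the supremum of $\sum_k\|w_k-w_{k+1}\|$ is $\kappa_m(g)$. It is approached by staircases ending at $x^*$. In particular, $\kappa_m$ is nonincreasing.*

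**Proof.** Splitting a step into single-coordinate steps, or appending steps, cannot reduce the sum. We may thus consider staircases with $R_N=g$, joined by line segments. Write $R=\sum_ix_i$. When $x_i$ alone falls, $w_i$ falls by $(1-x_i/R)|dx_i|/R$ and no other weight falls. The sum therefore equals
$$\mathcal L=\sum_i\int\Bigl(1-\frac{x_i}R\Bigr)\frac{|dx_i|}R=\log\frac1g-\int_0^{1/m}J(\theta)\,d\theta,\tag{7}$$
where
$$J(\theta)=\sum_i\int I(x_i>\theta)\frac{|dx_i|}{R^2}.$$
The measure $\sum_iI(x_i>\theta)|dx_i|$ is dominated by $|dR|$, and its total mass is $1-\sum_i\max(x_{iN},\theta)$. If exactly $k$ final coordinates exceed $\theta$, then
$$\sum_i\max(x_{iN},\theta)\le\min(g,k/m)+(m-k)\theta\le\chi(\theta).$$
The mass is thus at least $1-\chi(\theta)$. Since $R\le1$ and $R^{-2}$ is decreasing in $R$,
$$J(\theta)\ge\int_{\chi(\theta)}^1R^{-2}dR=1/\chi(\theta)-1.$$
This proves $\mathcal L\le\kappa_m(g)$.

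Now take the path $x_i=\max(x_i^*,u)$, with $u$ decreasing from $1/m$ to 0. Along it $R=\chi(u)$, and a moving coordinate exceeds $\theta$ exactly when $u>\theta$. So $J(\theta)=1/\chi(\theta)-1$ for all $\theta$. The integrands in the first expression in (7) are continuous for $R\ge g$, so fine staircase approximations of this path have $\mathcal L\to\kappa_m(g)$. $\square$

**Lemma 3.** *Take a staircase with $m\ge2$, $x_{i1}=1/m$ and $\mathcal L=\sum_k\|w_k-w_{k+1}\|$. For $N\epsilon\le1/2$, put*
$$s_{ik}=1-k\epsilon+\epsilon\xi_{ik},\qquad\xi_{ik}\in\{0,1\}.$$
*This is an array of spread at most $\epsilon$. Whenever the step from $k$ to $k+1$ lowers coordinate $i(k)$, choose $\xi_{ik}=I\{i=i(k)\}$ (the upward choice), leaving the remaining $\xi_{ik}$ arbitrary. Then*
$$D_N=\{1+O(N\epsilon)\}\epsilon\mathcal L.$$
*The downward choice $\xi_{ik}=I\{i\ne i(k)\}$ gives the same formula for $-D_N$.*

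**Proof.** We have $0\le s_{ik}-s_{i,k+1}\le2\epsilon$ and $1/2\le s_{ik}\le1$, so $1-4\epsilon\le\rho_k\le1$. Also $\delta_k=\pm\epsilon\|w_k-w_{k+1}\|$, with the same sign for all $k$. By (5), $D_N=\sum_k\delta_k\rho_k\cdots\rho_{N-1}$, and the claim follows. $\square$

Such an array is *realized* by a law as follows. Fix $0<t_1<\dots<t_N=\tau$ and let $V$ be uniform on $\{1,\dots,m\}$. Given $V=i$, take independent $T\in\{t_1,\dots,t_N,2\tau\}$ and $C\in\{t_1,\dots,t_N\}$ with
$$\Pr(T>t_k\mid V=i)=s_{ik},\qquad\Pr(C\ge t_k\mid V=i)=mx_{ik}.$$
Then $\widetilde S(\tau)=\widetilde S_N$, $M(\tau)=M_N$, $G(\tau)=R_N$, and $K^*(V)$ is the spread.

**Lemma 4.** *Fix $t\in(0,\tau]$ and put $t_k=kt/N$. Let $V$ be finite-valued, possibly depending on $N$, with each event $\{C>t_{k-1}\}$, $1\le k\le N$, independent of $T$ given $V$. Then*
$$x_{ik}=\Pr(V=i,C>t_{k-1}),\qquad s_{ik}=\Pr(T>t_k\mid V=i)$$
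*form an array with $R_N\ge G(\tau)$, and $D_N\to\widetilde S(t)-M(t)$ as $N\to\infty$.*

**Proof.** For $k<N$ we have $R_{k+1}M_k^+=\Pr(X>t_k)>0$. Moreover $M_N=\Pr(T>t\mid C>t_{N-1})\to M(t)$, and
$$\widetilde S_N=\prod_{k=1}^N(1-\gamma_k),\qquad\gamma_k=\frac{\Pr(t_{k-1}<T\le t_k,\ C>t_{k-1})}{\Pr(X>t_{k-1})}.$$
On $\{T\le t\}$, let $T_N$ be the largest grid point strictly below $T$. Then
$$\sum_k|\gamma_k-\{\Gamma(t_k)-\Gamma(t_{k-1})\}|\le E\Bigl[I(T\le t)\Bigl|\frac{I(C>T_N)}{H(T_N+)}-\frac{I(C\ge T)}{H(T)}\Bigr|\Bigr].$$
Since $T_N$ tends to $T$ strictly from below, the right side tends to zero by dominated convergence. Hence $\widetilde S_N$ has the same limit as $\prod_k[1-\{\Gamma(t_k)-\Gamma(t_{k-1})\}]$. That limit is $\widetilde S(t)$, by the definition of the product integral (Andersen et al., 1993, Section II.6). $\square$

**Lemma 5.** (i) *Let $(H,F)$ come from a probability law of $(X,\Delta)$ with $H(\tau)\ge h$, and $(H',F')$ from a finite measure. If the two pairs are within $\eta\le h/2$ on $[0,\tau]$, their product-limit curves are within $c\eta/h^2$ there.*

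(ii) *Under C1 and C2, $\max_j|\widehat K_j-\widetilde K_j|\le cr_n$ with probability tending to one.*

**Proof.** (i) Write
$$\Gamma-\Gamma'=\int(1/H-1/H')\,dF+\int(1/H')\,d(F-F').$$
Integrating the second term by parts gives $\sup|\Gamma-\Gamma'|\le2\eta/h^2+4\eta/h$. Duhamel's equation (Andersen et al., 1993, Section II.6) states that
$$\widetilde S(t)-\widetilde S'(t)=-\int_{(0,t]}\widetilde S(s-)\prod_{(s,t]}(1-d\Gamma')\;d(\Gamma-\Gamma')(s).$$
The integrand is a product of two monotone functions with values in $[0,1]$. A second integration by parts bounds the right side in absolute value by $3\sup|\Gamma-\Gamma'|$.

(ii) An empirical distribution function has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$ (Massart, 1990). Apply this to each continuous $Z_j$, and to $\Pr(X\ge t,\text{slice})$ and $\Pr(X\le t,\Delta=1,\text{slice})$ for each oracle slice. There are at most $cp\log^2n$ such functions. With probability tending to one, all their errors are at most $\eta_n=c\{\log(pn)/n\}^{1/2}$.

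On this event, each sample slice differs from its oracle slice in at most $cn\eta_n$ observations. Divide its empirical measure by the probability of the oracle slice. This leaves its Kaplan–Meier curve unchanged, and part (i) applies with $\eta=c\eta_n\log n$. $\square$

**Proof of Theorem 1.** In Lemma 4, let $V$ record which of $(t_0,t_1],\dots,(t_{N-2},t_{N-1}],(t_{N-1},\infty]$ contains $C$. Each $s_{ik}$ is an average of values of $S(t_k|C)$, so the spread is at most $\epsilon$. Lemmas 1 and 4 give (1). Since
$$S(t)=G(t)M(t)+\{1-G(t)\}\Pr(T>t\mid C<t),$$
we have $|S(t)-M(t)|\le\epsilon(1-g)$, and (2) follows.

For equality, let $C=\tau$ with probability $g$, and let $C$ otherwise be uniform on $(0,\tau/2)$. If $C<\tau$, set $T=C$ with probability $\epsilon$. In all other cases set $T=2\tau$. Then $K^*(C)=\epsilon$, $H=G$, and $d\Gamma=-\epsilon\,dG/G$ on $(0,\tau/2)$. Hence $\widetilde S(\tau)=g^\epsilon$, while $M(\tau)=1$.

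For the last assertion, modify this law by setting $T=3\tau/4$ with probability $2\epsilon$ when $C=\tau$. We still have $K^*(C)=\epsilon$. Now $\widetilde S(\tau)=(1-2\epsilon)g^\epsilon$ and $S(\tau)=1-\epsilon-\epsilon g$, so
$$S(\tau)-\widetilde S(\tau)=(1-2\epsilon)(1-g^\epsilon)+\epsilon(1-g)\ge(1-2\epsilon)\beta(\epsilon,g).$$
The same law of $(X,\Delta)$ arises from independent $T'$ and $C'\le\tau$ with $\Pr(T'>t)=\widetilde S(t)$ and $\Pr(C'\ge t)=G(t)^{1-\epsilon}$ on $[0,\tau]$. This pair also satisfies the hypotheses. $\square$

**Proof of Theorem 2.** Apply Lemma 4 with the given $V$, followed by Lemmas 1 and 2. For optimality, take a staircase with $R_N=g$ and $\mathcal L$ close to $\kappa_m(g)$. Realize the array of Lemma 3 and let $\epsilon\to0$. $\square$

**Proof of Theorem 3.** Let $t_1<\dots<t_N$ be the distinct observed times up to $t$. If there are none, all curves equal 1. Otherwise let $Y_{ik}$ and $d_{ik}$ be the numbers at risk and of deaths in slice $i$ at $t_k$. Put $s_{ik}=\widehat S_i(t_k)$, $s_{i0}=1$, and
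$$x_{ik}=Y_{ik}/(ns_{i,k-1}),$$
with $x_{ik}=x_{i,k-1}$ if $s_{i,k-1}=0$. The product-limit formula gives
$$nx_{ik}s_{i,k-1}=Y_{ik},\qquad nx_{ik}s_{ik}=Y_{ik}-d_{ik}.$$
Since $Y_{i,k+1}\le Y_{ik}-d_{ik}$, the weights are nonincreasing. We thus have an array of spread at most $\widehat K$, in which $\widetilde S_N$ is the pooled Kaplan–Meier value at $t$ and $R_N\ge Y(t)/n$. As $M_N\in[L_N,U_N]$, Lemma 1 gives the inequality in (1).

For the limit, use Example 1 with $q=\lceil(\log n)/\lambda\rceil$ and $m=\lfloor n/q\rfloor$. Put the leftover subjects in the first slice and censor them before $t_1$. All slice curves end at $1-1/q\to1$. The pooled curve ends at $\exp\{-q^{-1}\log m+O(1/q)\}\to e^{-\lambda}$.

For (2), form the array within each coarse slice. It has $x_{i1}=1/m$ and $R_N\ge\Lambda/n$. By Lemmas 1 and 2, each coarse curve is within $\kappa_m(\Lambda/n)\widehat K^{m\Lambda}$ of the range of the fine curves. That range has length at most $\widehat K^{m\Lambda}$. This proves the inequality, and (3) gives the asymptotic upper bound.

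For the lower bound, fix small $a,\eta>0$. Form a staircase by multiplying the $m$ coordinates in turn by $e^{-a}$, for $\lfloor(1-\eta)a^{-1}\log n\rfloor$ complete cycles. Along it $w_i\le e^a/m$, so (7) gives
$$\mathcal L\ge(1-e^a/m)\{(1-\eta)\log n-a\}.$$
Here $N=O(\log n)$. Take $\epsilon=(\log n)^{-3}$ in Lemma 3. Use the upward array in the first coarse slice, the downward array in the second, and either array in any others.

To obtain data, let fine slice $i$ have $\lfloor(n/\Lambda)x_{ik}s_{i,k-1}\rfloor$ subjects at risk at $t_k$, of whom $\lfloor(n/\Lambda)x_{ik}s_{ik}\rfloor$ do not die at $t_k$. All other departures are censorings, and $t_N=\tau$. These counts are nonincreasing, start at $n/(m\Lambda)$, and are at least $cn^\eta$. Rounding therefore changes each product-limit factor by $O(n^{-\eta})$, and each fine or coarse curve by $O(Nn^{-\eta})=o(\epsilon)$.

At $t_k$, all unrounded fine curves lie in $[1-k\epsilon,1-(k-1)\epsilon]$. Thus
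$$\widehat K^{m\Lambda}=\{1+o(1)\}\epsilon,\qquad\widehat K^\Lambda\ge\{2+o(1)\}\epsilon\mathcal L.$$
Let $n\to\infty$, and then $a,\eta\to0$. $\square$

**Proof of Theorem 4.** Applying (2) in each slice gives $|\widetilde K_j-K_j|\le2\beta(\epsilon,g)$. By Lemma 5, with probability tending to one, every member of $\mathcal B$ outranks every nonmember. $\square$

**Proof of Theorem 5.** Put $\epsilon=K^*(Z_1)$. Under C3, $T$ is independent of $(C,\mathbf Z)$ given $Z_1$. We first show that
$$\widetilde K_1\to\epsilon.\tag{8}$$
In the categorical case $\widetilde K_1=\epsilon$, since $T$ and $C$ are independent within each level of $Z_1$. In the continuous case, let $\omega$ be the modulus of continuity in C3. In each of $\Lambda$ oracle slices of $Z_1$, Theorem 1 applies with parameters $\omega(1/\Lambda)$ and $h$. The corresponding term of $\widetilde K_1$ is therefore within $2\omega(1/\Lambda)+2\beta\{\omega(1/\Lambda),h\}$ of $\epsilon$. This tends to zero as $\Lambda\to\infty$, and averaging over $\Lambda$ gives (8).

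(1) Fix $j\ge2$ and an oracle slice $l$ of $Z_j$. Within it, $(T,Z_1)$ has its unconditional law, and $T$ and $C$ are independent given $Z_1$. Theorem 2, or Theorem 1 if $m=\infty$, gives $|\widetilde S_l-M_l|\le\epsilon\kappa_m(g)$. Furthermore,
$$M_l(t)=E\{\varphi_l(Z_1)S(t|Z_1)\},\qquad\varphi_l(z)=\frac{\Pr(C\ge t\mid Z_1=z,\text{slice }l)}{\Pr(C\ge t\mid\text{slice }l)}.$$
Here $E\varphi_l(Z_1)=1$ and $0\le\varphi_l\le1/g$. For two slices $l$ and $l'$,
$$M_l(t)-M_{l'}(t)\le\epsilon E(\varphi_l-\varphi_{l'})_+\le\epsilon E(1/g-\varphi_{l'})=\epsilon(1/g-1).$$
Hence $\widetilde K_j\le\epsilon\psi_m(g)$ for all $j\ge2$. Since $\psi_m(g)<1$, the result follows from (8) and Lemma 5.

(2) First let $m<\infty$. We have $g_m^*>\lceil m/2\rceil/m$. For $m=2$ this is immediate. For $m\ge3$ it holds because $\lceil m/2\rceil/m\le2/3$ and, by (4), $\psi_m(2/3)\ge\frac43\log\frac32+\frac12>1$. Increasing $g$ only strengthens C4, so we may assume $\lceil m/2\rceil/m\le g<g_m^*$.

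By Lemma 2, choose a staircase ending at $x^*$ with $2\mathcal L+1/g-1>1$. Reversing the order of its coordinates gives a staircase ending at $x_i'=x^*_{m+1-i}$. Since $\max(x_i^*,x_i')=1/m$ for every $i$,
$$\sum_i(x_i^*-x_i')_+=1-g.\tag{9}$$

We build two arrays with common values $s_{ik}$, as in Lemma 3. In a first phase, array 1 follows the original staircase with the upward choice of $\xi$, and the weights of array 0 stay fixed. In a second phase, array 0 follows the reversed staircase with the downward choice, and the weights of array 1 stay fixed. At the final index, set $\xi_{iN}=I(x_i^*>x_i')$. Lemma 3 and (9) give
$$\widetilde S_N^{(1)}-\widetilde S_N^{(0)}=\epsilon(2\mathcal L+1/g-1)+O(\epsilon^2).$$
Fix $\epsilon>0$ small enough that this exceeds $\epsilon$.

Let $Z_1$ be uniform on $\{1,\dots,m\}$, and let $Z_2$ be an independent fair binary variable. Given $Z_2$, realize the corresponding array with $V=Z_1$. Put $Z_j=Z_2$ for $j>2$. Then $K^*(Z_1)=\epsilon$, and C3 and C4 hold. Condition C1 holds because $s_{ik}\ge1/2$ and $\Pr(C\ge\tau|Z_1)\ge1/2$. We have $\widetilde K_j=\widetilde K_2>\epsilon=\widetilde K_1$ for all $j\ge2$, so Lemma 5 gives the result.

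Finally, consider the continuous case with $g<g_\infty^*$. By (4), $g<g_m^*$ for some finite $m$. Take independent $Z_1$ and $Z_2$, uniform on $(0,1)$, and apply the preceding construction to $\lceil mZ_1\rceil$ and $I(Z_2>1/2)$. Again put $Z_j=Z_2$ for $j>2$.

Make the law of $T$ given $Z_1=z$ continuous in $z$ by linear interpolation on short intervals around the points $i/m$. This preserves $K^*(Z_1)=\epsilon$, C1 and C4, and it gives C3. By Lemma 5(i), if the intervals are short enough, the product-limit curves given $Z_2\le1/2$ and $Z_2>1/2$ still differ at $\tau$ by some $\epsilon'>\epsilon$.

For every $\Lambda\ge3$, these are the curves of the first and last oracle slices of $Z_2$. Hence $\widetilde K_j\ge\epsilon'$ for all $j\ge2$. Together with (8) and Lemma 5(ii), this completes the proof. $\square$
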